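# Fractal Structure of the Minima Found by SGD in Overparameterized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The description of stochastic gradient descent (SGD) as an iterated function system with a fractal invariant measure requires the updates to contract on average. This fails for overparameterized models that interpolate their data, where every global minimum is a fixed point. We show that fractal structure persists in a different object: the law of the minimum to which SGD converges from a fixed initialization. For real-analytic, possibly non-convex least-squares models, we compute its dimension exactly. For sufficiently wide deep tanh networks with a moderately conditioned tangent kernel, the dimension is the mini-batch entropy divided by the exponential decay rate of the training loss. For general models the formula also involves the growth of a Lie algebra, and it gives the threshold between singular and absolutely continuous laws. The upper bound holds for every convergent step-size schedule. Equality holds for almost every initialization and almost every schedule in an arbitrarily thin, shrinking band around a constant step-size.

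## 1 Introduction

Regression models are usually trained by minimizing an empirical risk

$$
\hat R(w)=\frac1{2n}\sum_{i=1}^n r_i(w)^2,\qquad r_i(w)=f_i(w)-y_i,\qquad w\in\mathbb R^d, \tag{1}
$$

where $f_i(w)$ is the prediction on the $i$-th input. SGD draws mini-batches $B_0,B_1,\dots$ independently and uniformly from a family of $m$ sets of size $b$, and iterates

$$
w_{k+1}=h_{B_k,\eta_k}(w_k),\qquad h_{B,s}(w)=w-s\nabla R_B(w),\qquad R_B=\frac1{2b}\sum_{i\in B}r_i^2. \tag{2}
$$

Camuto et al. (2021) treated (2), with a constant step-size, as an *iterated function system* (IFS). If the maps contract on average, there is a unique invariant measure. A theorem of Rams (2006) bounds its Hausdorff dimension by the entropy $\log m$ divided by the mean logarithmic contraction. Building on Şimşekli et al. (2020), they used this dimension in place of $d$ in a generalization bound.

The models that motivate this theory lie outside its scope. When $d>n$ and the data can be interpolated, the global minima form a manifold that every $h_{B,s}$ fixes pointwise. No map contracts, each Dirac mass on the manifold is invariant, and Rams' bound gives nothing. This leaves open whether the weights of a trained overparameterized network have any fractal structure, and what its dimension would be.

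We answer both questions for the law $\nu$ of the limit $W=\lim_k w_k$. The data, the initialization and the step-sizes are fixed, so that only the mini-batches are random. After $k$ steps there are at most $m^k$ possible states. The gradients are normal to the manifold to first order, so the remaining motion *along* the manifold is of the order of the current loss. If the loss decays like $e^{-2\chi k}$, this suggests

$$
\dim\nu=\frac{\log m}{2\chi}=\frac{\text{mini-batch entropy}}{\text{decay rate of the training loss}}. \tag{3}
$$

The difficulty is the lower bound, because the $m^k$ pieces overlap heavily.

As a toy example, take $w=(u,v,z)$, $r_1=u$, $r_2=v+zu$ and $b=1$. The minima form the $z$-axis, and a step on the second sample moves $z$ by $-\eta_k r_1r_2$. Our results show that the limit generically has a density where the loss decays more slowly than $2^{-k}$. Where it decays faster, the law is singular and has dimension (3).

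The closest work on SGD is by Chemnitz and Engel (2024), who showed that the sign of $\chi$ decides which minima can be reached. Tuci et al. (2026) obtained generalization bounds from a Lyapunov-type dimension of random attractors. Lie brackets of gradients appear in work on conservation laws and data ordering (Marcotte et al., 2023; Dherin, 2023). Recent dimension theorems for stationary measures (Li et al., 2026; Brown and Rodriguez Hertz, 2026) concern contracting systems. None of these determines the dimension of $\nu$.

Two ideas come from fractal geometry. We handle overlaps with a perturbation shared by all branches, as Peres, Simon and Solomyak (2006) did for linear systems on the line; see also Jordan et al. (2007). The shape of our general formula is that of the dimension comparison function for Carnot groups (Balogh et al., 2009).

We make the following contributions.

- We bound the dimension of $\nu$ by $\log m/(2\chi)$ at linearly stable minima. The bound does not involve $d$ and needs neither convexity nor small step-sizes.
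- We prove an exact dimension formula and locate the transition between singularity and absolute continuity. The main step shows that a single scalar schedule can steer two runs of SGD independently, at every scale, once their mini-batches differ enough.
- We verify the hypotheses for fully connected tanh networks of any depth and for diagonal linear networks. The two architectures obey different scaling laws.

**Notation and preliminaries.** The functions $f_i$ are real analytic on $\mathbb R^d$, and $2\le n<d$. The family $\mathcal B$ consists of $m\ge2$ distinct $b$-subsets of $\{1,\dots,n\}$, and each index belongs to equally many of them. This covers a fixed partition as well as the family of all $b$-subsets. We write $P_B$ for the coordinate projection onto $B$, and $\mathsf B(p,\rho)$ for a closed ball. A *schedule* is a deterministic sequence $\eta_k\to\eta>0$.

## 2 Technical Background on Dimension and the Manifold of Minima

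**Local dimension.** The lower and upper local dimensions of a finite measure $\nu$ at $p$ are the $\liminf$ and $\limsup$ of $\log\nu(\mathsf B(p,\rho))/\log\rho$ as $\rho\to0$. Their common value, if any, is $\dim_{\rm loc}\nu(p)$. The upper Hausdorff dimension $\overline{\dim}_{\rm H}\nu$ is the essential supremum of the lower local dimension (Falconer, 1997, Proposition 10.3).

**Stable minima.** Let $K=(\langle\nabla f_i,\nabla f_j\rangle)_{i,j}$ be the tangent kernel, and put $A_B=KP_B/b$. The set $\{r=0,\ \det K\ne0\}$ is an analytic manifold of dimension $d-n$. On it, define

$$
\chi(p)=-\lim_{k\to\infty}\frac1k\,\mathbb E\log\big\|(I-\eta A_{B_{k-1}}(p))\cdots(I-\eta A_{B_0}(p))\big\| .
$$

Let $\mathcal M$ be the relatively open subset where $\chi>0$ and all $I-\eta A_B$ are invertible. For $E\subset\mathcal M$, set

$$
\nu(E)=\mathbb P\big(W=\lim_k w_k\text{ exists and lies in }E\big).
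$$

We do not assume that $\nu$ has total mass one.

**Coordinates.** Following Li, Wang and Arora (2022), let $\pi(w)$ be the limit of the gradient flow of $\hat R$ started at $w$. Then $(z,x)=(\pi(w),r(w))$ are analytic coordinates near $\mathcal M$, in which

$$
h_{B,s}(z,x)=\big(\varphi_{B,s,x}(z),\ (I-sA_B(z))x+O(|x|^2)\big),\qquad \varphi_{B,s,x}(z)=z+O(|x|^2). \tag{4}
$$

These facts are checked in Appendix B.1.

**Growth numbers.** Define vector fields $Y_{B,s,\alpha}$ on $\mathcal M$ by the Taylor expansion

$$
(\partial_\tau\varphi_{B,s,\tau x})\circ\varphi_{B,s,\tau x}^{-1}=\sum_{|\alpha|\ge2}\tau^{|\alpha|-1}x^\alpha\,Y_{B,s,\alpha}. \tag{5}
$$

They are polynomial in $s$, because $\nabla R_B=O(|x|)$. Give $Y_{B,s,\alpha}$ the weight $|\alpha|$. Let $\mathcal D_j(p)$ be spanned by the values at $p$ of these fields ($B\in\mathcal B$, $s\in\mathbb R$) and their iterated Lie brackets, of total weight at most $j$. Put

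$$
d_j=\dim\mathcal D_j-\dim\mathcal D_{j-1},\qquad N=\sum_{j\ge2}d_j,\qquad Q=\sum_{j\ge2}j\,d_j .
$$

Informally, $d_j$ counts the directions in which a residual of size $\varepsilon$ can move the final minimum by $\varepsilon^j$.

A point is *regular* if all $d_j$ are constant near it. Regular points form an open set of full measure. Indeed, on a connected component each $\dim\mathcal D_j$ is maximal off a proper analytic subset, and these maxima stabilize in $j$.

## 3 Dimension Formulas for the Limit of SGD

The quantity that determines the dimension is

$$
D(p)=\inf_{u\ge2}\ \frac1u\Big(\frac{\log m}{\chi(p)}+\sum_{j\ge2}(u-j)^+\,d_j(p)\Big). \tag{6}
$$

Equivalently, a budget of $\log m/\chi$ is spent on dimensions, cheapest first, where $d_j$ dimensions are available at price $j$. Directly from (6),

$$
\min\Big\{d_2,\frac{\log m}{2\chi}\Big\}\le D\le\min\Big\{N,\frac{\log m}{2\chi}\Big\},\qquad D=N\iff\log m\ge\chi Q. \tag{7}
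$$

Our first result needs no genericity, and it covers constant step-sizes.

**Theorem 1.** *For every initialization, every schedule and $\nu$-almost every $p$, the upper local dimension of $\nu$ at $p$ is at most $\log m/(2\chi(p))$. It is at most $D(p)$ if $p$ is regular.*

For the converse, the mini-batches must couple the residuals.

**H1.** *For almost every $p\in\mathcal M$, the matrices $A_B(p)$, $B\in\mathcal B$, generate $\mathfrak{gl}_n(\mathbb R)$ as a Lie algebra.*

When $\mathcal B$ consists of all $b$-subsets, this holds wherever $K$ has no zero entry (Proposition 1). We can now state the main result.

**Theorem 2.** *Assume H1. Let $\gamma_k>0$ satisfy $\gamma_k\to0$ and $\log(1/\gamma_k)=o(k)$. For Lebesgue-almost every $w_0$, and almost every schedule in $\prod_k[\eta-\gamma_k,\eta+\gamma_k]$ under the uniform product measure, the following hold.*

1. *Almost surely on $\{W\in\mathcal M\}$, we have $\frac1k\log\hat R(w_k)\to-2\chi(W)$.*
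2. *For $\nu$-almost every $p$,*
$$
\dim_{\rm loc}\nu(p)=D(p).
$$
*In particular $\overline{\dim}_{\rm H}\nu=\operatorname{ess\,sup}_\nu D$, and the local dimension equals $\log m/(2\chi(p))$ whenever this number is at most $d_2(p)$.*
3. *With respect to volume on $\mathcal M$, the measure $\nu$ is absolutely continuous on $\{N=d-n,\ \log m>\chi Q\}$. It is singular on $\{N<d-n\}\cup\{\log m<\chi Q\}$.*

The schedule is fixed before $\nu$ is formed, so it adds no randomness to $\nu$. One may take $\gamma_k=10^{-100}e^{-\sqrt k}$. The function $D$ does not depend on this choice, since $\chi$ is the exponent of constant step-size SGD. Individual updates may expand, as only $\chi>0$ is required.

## 4 Analytical Estimates for the Dimension

In this section $\mathcal B$ is the family of all $b$-subsets, with $1\le b<n$. Write $\beta(p)=\max_B\|\nabla^2R_B(p)\|$.

**Proposition 1 (General models).** *Let $p\in\mathcal M$.*

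1. *If $K(p)$ has no zero entry, the $A_B(p)$ generate $\mathfrak{gl}_n(\mathbb R)$.*
2. *The number $n+d_2(p)$ is at least the rank at $p$ of the family*
$$
\nabla f_i,\qquad \nabla^2f_i\nabla f_i,\qquad \nabla^2f_i\nabla f_j-\nabla^2f_j\nabla f_i\quad(i<j). \tag{8}
$$
3. *The left inequality below holds if $\eta\beta\le1/2$, and the right one if $\eta\beta<2$:*
$$
\frac n2\log_2\frac nb\ \le\ \frac{\log m}{2\chi}\ \le\ \frac{n\log m}{\eta(2-\eta\beta)\lambda_{\min}(K)}. \tag{9}
$$

**Deep neural networks.** Consider a fully connected tanh network of any depth, without biases, with a scalar linear output and all layers trained. Let $q\ge2$ be the width of its first hidden layer.

**Proposition 2 (Deep tanh networks).** *Let $n\ge3$. Suppose that any three inputs are linearly independent and no two are orthogonal. Then, for almost every label vector $y$, H1 holds and*
$$
d_2\ge d_*:=\min\{n(n+1)/2,\ \lfloor q/2\rfloor-n\}\quad\text{almost everywhere on }\mathcal M .
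$$

Thus (3) is exact, in the sense of Theorem 2, wherever the right side of (9) is at most $d_*$. For example, let $b=1$, $\eta\beta\le1/2$ and $\eta\lambda_{\min}(K)\ge1/\kappa$. Then (3) holds once $d_*\ge\kappa n\log n$. The dimension then lies between $\frac n2\log_2n$ and $\kappa n\log n$, however large the network is.

This also limits what the dimension can say about generalization. In the regime (3), it is determined by $m$ and the speed of optimization, whatever the test error may be. Moreover, if $q\ge4n$, $b\le n/4$ and $\eta\beta\le1/2$, then (7) and (9) give $D\ge n$. A bound of order $\sqrt{\dim\nu/n}$ is therefore vacuous for these networks, even when $\dim\nu\ll d$.

**Diagonal linear networks.** The next example shows that the higher terms of (6) are needed.

**Proposition 3 (Diagonal linear networks).** *Let $f_i(w)=\sum_l a_{il}w_l^2$ and $b=1$. For almost every dataset, H1 holds and $\dim\mathcal D_j=\min\{nj,d\}-n$ almost everywhere. Consequently,*
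$$
D=\min\Big\{d-n,\ \sqrt{2n\log n/\chi}+O(n)\Big\}.
$$

As convergence slows, the dimension grows like $\chi^{-1/2}$ here, compared with $\chi^{-1}$ in (3). For a linear model all $d_j$ vanish and $D=0$, in agreement with its deterministic limit.

## 5 Conclusion

In the interpolation regime, the fractal structure of SGD lies in the law of the selected minimum. Its dimension is determined by the mini-batch entropy, the convergence rate and the growth numbers of the model.

The results are limited to the squared loss, analytic models and minima with an invertible kernel. For an exactly constant step-size we prove only the upper bound. We also do not decide absolute continuity at the critical value $\log m=\chi Q$.

## References

- Z. Balogh, J. Tyson, B. Warhurst. Sub-Riemannian vs. Euclidean dimension comparison and fractal geometry on Carnot groups. *Adv. Math.* 220, 2009.
- A. Bellaïche. The tangent space in sub-Riemannian geometry. *Progr. Math.* 144, 1996.
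- A. Brown, F. Rodriguez Hertz. Entropy formula for Furstenberg entropy: invariance principle and exact dimensionality of contracting stationary measures. arXiv:2611.41798, 2026.
- A. Camuto, G. Deligiannidis, M. Erdogdu, M. Gürbüzbalaban, U. Şimşekli, L. Zhu. Fractal structure and generalization properties of stochastic optimization algorithms. arXiv:2106.04881, 2021.
- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
- D. Chemnitz, M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209, 2024.
- B. Dherin. Implicit biases in multitask and continual learning from a backward error analysis perspective. Preprint, 2023.
- K. Falconer. *Techniques in Fractal Geometry.* Wiley, 1997.
- H. Furstenberg, Y. Kifer. Random matrix products and measures on projective spaces. *Israel J. Math.* 46, 1983.
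- B. Jakubczyk, E. Sontag. Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. *SIAM J. Control Optim.* 28, 1990.
- T. Jordan, M. Pollicott, K. Simon. Hausdorff dimension for randomly perturbed self affine attractors. *Comm. Math. Phys.* 270, 2007.
- J. Li, W. Pan, Z. Zhang. Dimension of affine iterated function systems on $\mathbb R^d$. arXiv:2610.15485, 2026.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.
- S. Marcotte, R. Gribonval, G. Peyré. Abide by the law and follow the flow: conservation laws for gradient flows. *NeurIPS*, 2023.
- P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge, 1995.
- A. Nagel, E. Stein, S. Wainger. Balls and metrics defined by vector fields I. *Acta Math.* 155, 1985.
- Y. Peres, K. Simon, B. Solomyak. Absolute continuity for random iterated function systems with overlaps. *J. London Math. Soc.* 74, 2006.
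- M. Rams. Dimension estimates for invariant measures of contracting-on-average iterated function systems. Preprint, 2006.
- U. Şimşekli, O. Sener, G. Deligiannidis, M. Erdogdu. Hausdorff dimension, heavy tails, and generalization in neural networks. *NeurIPS*, 2020.
- B. Street. Multi-parameter Carnot–Carathéodory balls and the theorem of Frobenius. *Rev. Mat. Iberoam.* 27, 2011.
- M. Tuci, C. Korkmaz, U. Şimşekli, T. Birdal. Generalization at the edge of stability. arXiv:2604.19740, 2026.

# Appendix

Appendix A lists the results we quote. In Appendix B, Sections B.1–B.3 describe a single run and prove Theorem 1. Sections B.4–B.5 treat pairs of runs and prove Theorem 2. Section B.6 proves the propositions.

## A Existing Results

**(E1)** (Furstenberg and Kifer, 1983.) Let $M$ be a random matrix with finitely many values, all invertible, that have no common nontrivial invariant subspace. For every stationary measure $\lambda$ on projective space, $\int\mathbb E\log(|Mv|/|v|)\,d\lambda(v)$ equals the top Lyapunov exponent.

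**(E2)** (Carbery and Wright, 2001.) Let $\Delta$ be a polynomial of degree at most $g$ with a coefficient of size at least $c>0$. On a fixed cube, $\operatorname{Leb}\{|\Delta|\le\tau\}\le C\tau^{1/g}$, where $C$ depends only on $c$, $g$ and the cube.

**(E3)** (Mattila, 1995, Chapter 2.) Let $\nu'\le\nu$ be finite measures on $\mathbb R^N$. Then $\nu'(\mathsf B(z,\rho))/\nu(\mathsf B(z,\rho))$ has a positive limit $\nu'$-almost everywhere. Also, $\nu$ is absolutely continuous if $\liminf_{\rho\to0}\rho^{-N}\nu(\mathsf B(z,\rho))<\infty$ for $\nu$-almost every $z$. The set where this lower limit is infinite is Lebesgue-null.

**(E4)** (Falconer, 1997, Chapter 2.) At $\nu$-almost every point of a bounded set $E$, the upper local dimension of $\nu$ is at most the upper Minkowski dimension of $E$.

## B Postponed Proofs

### B.1 Local estimates

Along the gradient flow, $\dot r=-Kr/n$. In a small complex neighborhood of $p\in\mathcal M$, the Hermitian part of $K$ is positive definite. Trajectories starting close to $p$ therefore have exponentially decaying residuals and converge uniformly. Hence $\pi$ is analytic, and $D\pi(p)=\lim_{\tau\to\infty}e^{-\tau\nabla^2\hat R(p)}$ is the orthogonal projection onto $T_p\mathcal M$. It follows that $(\pi,r)$ is a local diffeomorphism. Since $\nabla R_B(w)$ is $O(|x|)$ and is normal to $T_z\mathcal M$ up to $O(|x|^2)$, Taylor's formula gives (4).

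Fix $p\in\mathcal M$, write $\chi=\chi(p)$, and let $0<\delta<\chi/10$. Put $e_k=e^{-(\chi-\delta)k}$. Let $\Pi_l$ be the product of the matrices $I-\eta A_{B_k}(p)$ over $lL_0\le k<(l+1)L_0$. Choose $L_0$ so that $\mathbb E\log\|\Pi_0\|\le-L_0(\chi-\delta/4)$, and set

$$
\kappa_l=e^{\delta L_0/4}\|\Pi_l\|,\qquad \bar\chi=-L_0^{-1}\,\mathbb E\log\kappa_0\ge\chi-\delta/2 .
$$

Take a small coordinate ball $U\ni p$ in $\mathcal M$ and a small $\rho_0>0$. For $z\in U$, $|x|<\rho_0$ and step-sizes within $\rho_0$ of $\eta$, the corresponding $L_0$-step map $(z,x)\mapsto(z^+,x^+)$ satisfies

$$
\|\partial_xx^+\|\le\kappa_l,\qquad \|\partial_zx^+\|+\|\partial_xz^+\|+\|\partial_zz^+-I\|\le C|x|. \tag{10}
$$

Call a run *tame from $k_0$* if, for all $k\ge k_0$, it lies in this domain, it satisfies $|x_k|\le e_k$, and

$$
\Big|\sum_{l<k/L_0}\log\kappa_l+\bar\chi k\Big|\le\delta k/4. \tag{11}
$$

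By (4), such a run has $|W-z_k|\le Ce_k^2$.

**Lemma 1.**

1. *Almost every run with $W\in U$ is tame from some time.*
2. *Let $k$ be a sufficiently large multiple of $L_0$. Suppose two runs are tame from $k$, have the same mini-batches, use the same step-sizes from time $k$ on, and satisfy $x_k=\tilde x_k$. Then $|z_k-\tilde z_k|\le2|W-\tilde W|$ in the coordinates of $U$.*
3. *Suppose the $A_B(p)$ generate $\mathfrak{gl}_n$. Then $\chi$ is continuous at $p$. Moreover, $L_0$ and $U$ can be chosen so that almost every run with $W\in U$ and all $x_k\neq0$ eventually satisfies $|x_k|\ge e^{-(\chi+\delta)k}$.*

*Proof.* Part 1 follows from $|x^+|\le\kappa_l|x|$ and the law of large numbers.

For part 2, put $a=|z_k-\tilde z_k|$ and consider multiples $k'\ge k$ of $L_0$. By (11), any product of consecutive $\kappa_l$ between times $k$ and $k'$ is at most $e^{\delta k'/2}$. As long as $|z-\tilde z|\le2a$, (10) therefore gives $|x_{k'}-\tilde x_{k'}|\le Ce^{\delta k'/2}a$. The total change of $z-\tilde z$ is then at most $Ca\sum_{k'\ge k}e_{k'}e^{\delta k'/2}\le a/2$. This closes the induction and proves the claim.

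For part 3, (E1) implies

$$
L_0^{-1}\min_{|v|=1}\mathbb E\log|\Pi_0v|\to-\chi\qquad(L_0\to\infty).
$$

To see this, start the projective chain at a minimizer and average its laws over $L_0$ steps. Every limit point of these averages is stationary.

At any base point, $-\chi$ lies between the displayed expression and $L_0^{-1}\mathbb E\log\|\Pi_0\|$. Both are continuous in the base point, so $\chi$ is continuous at $p$.

Choose $L_0$ so that the displayed expression is at least $-\chi-\delta/4$. Shrink the domain so that $|x^+|\ge e^{-\delta L_0/4}|\Pi_lx|$. Let $\theta_l$ be the direction of $r(w_{lL_0})$, chosen arbitrarily if this vector vanishes. The variables $\log|\Pi_l\theta_l|$ are bounded and have conditional means at least $-L_0(\chi+\delta/4)$. The martingale law of large numbers finishes the proof. ∎

### B.2 Rescaling near a regular minimum

We adapt the nilpotent approximation of sub-Riemannian geometry (Nagel et al., 1985; Bellaïche, 1996; Street, 2011).

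Let $p$ be regular. Choose brackets $Z_1,\dots,Z_N$ of weights $j_1,\dots,j_N$, such that those of weight at most $j$ form a frame of $\mathcal D_j$ near $p$. For $t\in\mathbb R^N$, put

$$
\Phi_{z,\varepsilon}(t)=\exp\Big(\sum_i\varepsilon^{j_i}t_iZ_i\Big)(z).
$$

Since $[\mathcal D_i,\mathcal D_j]\subset\mathcal D_{i+j}$, the spaces $\mathfrak n_j=\mathcal D_j(z)/\mathcal D_{j-1}(z)$ form a graded nilpotent Lie algebra $\mathfrak n\cong\mathbb R^N$. It is generated by the classes $\bar Y_{B,s,\alpha}\in\mathfrak n_{|\alpha|}$. Write $*$ for its group law in exponential coordinates.

**Lemma 2.** *For bounded $t,\xi,s$ and $(z,\varepsilon)$ near $(p,0)$,*
$$
h_{B,s}\big(\Phi_{z,\varepsilon}(t),\varepsilon\xi\big)=\big(\Phi_{z,\varepsilon}(t^+),\varepsilon\xi^+\big),
$$
*where $(t^+,\xi^+)=T^{z,\varepsilon}_{B,s}(t,\xi)$ is analytic in all variables, including at $\varepsilon=0$. Moreover,*
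$$
T^{z,0}_{B,s}(t,\xi)=\big(t*\psi_{B,s}(\xi),\ (I-sA_B(z))\xi\big),
$$
*where $\psi=\psi_{B,s}$ is determined by $\psi(0)=0$ and*
$$
\psi(\tau\xi)^{-1}\partial_\tau\psi(\tau\xi)=\sum_\alpha\tau^{|\alpha|-1}\xi^\alpha\,\bar Y_{B,s,\alpha}. \tag{12}
$$
*In particular, the $\mathfrak n_j$-component of $\psi$ is a homogeneous polynomial of degree $j$.*

*Proof.* The $Z_i$ span an involutive distribution, and $\Phi_{z,1}$ is a chart of its leaf through $z$. The coefficient of $Z_l$ in $[Z_i,Z_{i'}]$ vanishes unless $j_l\le j_i+j_{i'}$. Passing to the frame $\varepsilon^{j_i}Z_i$ multiplies this coefficient by $\varepsilon^{j_i+j_{i'}-j_l}$. The rescaled structure functions, composed with $\Phi_{z,\varepsilon}$, are thus analytic at $\varepsilon=0$. There they equal the structure constants of $\mathfrak n$.

Let $\Theta(t)$ be the matrix of $D\Phi_{z,\varepsilon}(t)$ in the rescaled frame. Then $G(\tau)=\tau\Theta(\tau t)$ solves the variational equation

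$$
G'=I-\mathsf C(\tau)G,\qquad G(0)=0,
$$

where $\mathsf C(\tau)$ is the contraction with $t$ of the structure functions at $\Phi_{z,\varepsilon}(\tau t)$. Hence $\Theta$ extends analytically to $\varepsilon=0$. There it is the Maurer–Cartan form of $\mathfrak n$, which is unipotent. The pull-backs of $\varepsilon^{j_i}Z_i$ are the columns of $\Theta^{-1}$, so they extend analytically to the left-invariant fields.

Write (5) at $\tau=1$ as $\sum_iu_i(\cdot,x)Z_i$. Because $Y_{B,s,\alpha}\in\mathcal D_{|\alpha|}$, we have

$$
u_i=O(|x|^{j_i}). \tag{13}
$$

For $x=\varepsilon\xi$, the pull-back of (5) is therefore analytic at $\varepsilon=0$, where it is the left-invariant field (12). Integrating over $\tau\in[0,1]$ gives the claims about $t^+$. Those about $\xi^+$ follow from (4). ∎

### B.3 Proof of Theorem 1

Fix $p,\delta,U$ as in B.1. Let $E$ be the set of limits of runs tame from $k_0$. There are at most $m^k$ possible values of $z_k$, and $|W-z_k|\le Ce_k^2$. So the upper Minkowski dimension of $E$ is at most $\log m/(2(\chi-\delta))$.

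Now let $p$ be regular. Concatenating the flows (5) joins $z_k$ to $W$ by a path with velocity $\sum_iv_iZ_i$. By (13), $\int|v_i|\le Ce_k^{j_i}$. Take $\varepsilon=C'e_k$ with $C'$ large. The pulled-back frame of Lemma 2 is bounded on the unit ball, so in the chart $\Phi_{z_k,\varepsilon}$ the path has length at most $C/C'^2<1$. Thus $W\in\Phi_{z_k,\varepsilon}(\{|t|\le1\})$.

For any $u\ge2$, the set $E$ is consequently covered by $Cm^k\prod_je_k^{-(u-j)^+d_j}$ balls of radius $e_k^u$. Its upper Minkowski dimension is at most (6) with $\chi-\delta$ in place of $\chi$.

By Lemma 1(1) and (E4), these bounds hold for the upper local dimension $\nu$-almost everywhere on $U$. For each rational $c>0$, cover $\{\chi>c\}$ by countably many such neighborhoods whose centers satisfy $\chi(p)-\delta>c$. Do the same for the regular points of $\{\chi>c\}$ with each given sequence $(d_j)$. At a given point, let $c$ increase to the value of $\chi$. ∎

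### B.4 Steering two runs with one schedule

Let $z$ be a regular point at which the $A_B$ generate $\mathfrak{gl}_n$, and abbreviate $T_{B,s}=T_{B,s}^{z,0}$. We use only those $s$ for which all $I-sA_B$ are invertible.

The maps $(t,\xi)\mapsto(t*\psi(\xi),M\xi)$, with $M$ invertible and $\psi$ homogeneous as in Lemma 2, form a Lie group. Its Lie algebra of vector fields is

$$
\mathfrak a=\mathfrak{gl}_n\oplus\mathfrak u,\qquad \mathfrak u=\bigoplus_{j\ge2}S_j\otimes\mathfrak n_j ,
$$

where $S_j$ is the space of homogeneous polynomials of degree $j$ in $\xi$. A matrix $A$ stands for the field $A\xi\cdot\partial_\xi$, and $g\otimes v$ stands for $g(\xi)$ times the left-invariant field $v$. Thus

$$
[A,g\otimes v]=(A\xi\cdot\nabla g)\otimes v,\qquad [g\otimes v,g'\otimes v']=gg'\otimes[v,v'].
$$

Each $S_j$ is a nontrivial, absolutely irreducible $\mathfrak{sl}_n$-module. Hence $\mathfrak a_0:=\mathfrak{sl}_n\oplus\mathfrak u$ equals $[\mathfrak a,\mathfrak a]$. The fields in $\mathfrak a_0$ span the tangent space wherever $\xi\ne0$. Put

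$$
V_B(s)=(DT_{B,s})^{-1}\partial_sT_{B,s}\in\mathfrak a .
$$

**Lemma 3.** *The fields $V_B(s)$, for $B\in\mathcal B$ and $s$ near $0$, generate $\mathfrak a$.*

*Proof.* Let $\mathfrak l$ be the algebra they generate. The linear part of $V_B(0)$ is $-A_B$, so $\mathfrak l$ projects onto $\mathfrak{gl}_n$.

Since $\pi$ is constant along the gradient flow of $\hat R=m^{-1}\sum_BR_B$, we have $\sum_B\partial_s\varphi_{B,s,x}|_{s=0}=0$. The average of the $V_B(0)$ is therefore the purely linear field $A=-K/n$. The eigenvalues of $\operatorname{ad}A$ on $\mathfrak u$ are negative. So $\operatorname{ad}A$ is injective on $\mathfrak u$ and bijective on $\mathfrak l\cap\mathfrak u$.

Choose $X\in\mathfrak u$ with $I+X\in\mathfrak l$. Then $[A,X]\in\mathfrak l\cap\mathfrak u$, which forces $X\in\mathfrak l$ and $I\in\mathfrak l$. As $\operatorname{ad}I$ acts by $j$ on $S_j\otimes\mathfrak n_j$, the algebra $\mathfrak l$ is graded and contains $\mathfrak{gl}_n$. By irreducibility,

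$$
\mathfrak l=\mathfrak{gl}_n\oplus\bigoplus_jS_j\otimes F_j
$$

for some subalgebra $F=\bigoplus_jF_j$ of $\mathfrak n$.

All these fields are tangent to $F\times\mathbb R^n$, so $T_{B,s}$ preserves this set for small $s$. Thus $\psi_{B,s}$ takes values in $F$. By (12), $\bar Y_{B,s,\alpha}\in F$ for small $s$, and hence for all $s$ by polynomiality. These elements generate $\mathfrak n$, so $F=\mathfrak n$. ∎

Call $\mathcal P\subset\mathcal B\times\mathcal B$ *admissible* if both of its projections are onto and it contains pairs $(B,B')$ and $(B,B'')$ with $B'\ne B''$.

Consider a word of pairs $(B_l,B'_l)_{0\le l<L}$ and steps $s=(s_l)$. Let $\Gamma_l$ be the composition of the first $l$ of the maps $T_{B_i,s_i}\times T_{B_i',s_i}$. Define, by pull-back of vector fields,

$$
\zeta_l=\Gamma_l^*\big(V_{B_l}(s_l),V_{B'_l}(s_l)\big)\in\mathfrak a\times\mathfrak a,\qquad\text{so that}\qquad\partial_{s_l}\Gamma_L=D\Gamma_L\cdot\zeta_l. \tag{14}
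$$

Let $\mathcal W_{\mathcal P}(z)$ be the span of all $\zeta_l$, over all words in $\mathcal P$ and all steps. The next proof combines Goursat's lemma with the maximal-rank argument of control theory (Jakubczyk and Sontag, 1990).

**Lemma 4.** *If $\mathcal P$ is admissible, then $\mathcal W_{\mathcal P}\supset\mathfrak a_0\times\mathfrak a_0$. There is a single word $\mathbf u_{\mathcal P}$ in $\mathcal P$ whose fields $\zeta_l$, for suitable steps, span $\mathcal W_{\mathcal P}$.*

*Proof.* Prepending a letter shows that $\mathcal W_{\mathcal P}$ is invariant under $(T_{B,s}\times T_{B',s})^*$ for $(B,B')\in\mathcal P$. Differentiating in $s$ shows that it is invariant under brackets with $(V_B(s),V_{B'}(s))$. It therefore contains the Lie algebra $\mathfrak g$ generated by these pairs.

By Lemma 3, $\mathfrak g$ projects onto both factors. So $\mathfrak j=\{X:(0,X)\in\mathfrak g\}$ is an ideal of $\mathfrak a$, and it contains $V_{B''}(0)-V_{B'}(0)$. Being invariant under $\operatorname{ad}I$, it also contains the linear part $K(P_{B'}-P_{B''})/b$ of this field. That matrix is not scalar, because $P_{B'}-P_{B''}$ is indefinite and $K^{-1}$ is definite. Hence $\mathfrak j$ contains $\mathfrak{sl}_n$ and $[\mathfrak{sl}_n,\mathfrak u]=\mathfrak u$, so $0\times\mathfrak a_0\subset\mathfrak g$. Since $[\mathfrak g,\mathfrak g]$ lies in $\mathfrak a_0\times\mathfrak a_0$ and projects onto its first factor, the first claim follows.

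Choose a word and steps whose fields span a space $\mathcal V$ of maximal dimension, and let $\Gamma$ be the full composition. Appending another word cannot enlarge $\mathcal V$. Hence $\Gamma^*\mathcal W_{\mathcal P}\subset\mathcal V\subset\mathcal W_{\mathcal P}$, and the dimensions force equality. ∎

Call $p$ *generic* if it is regular, the $A_B(p)$ generate $\mathfrak{gl}_n$, and each $\dim\mathcal W_{\mathcal P}$ is constant near $p$. After multiplication by powers of the determinants $\det(I-s_lA_B)$, the coordinates of the $\zeta_l$ are analytic in $z$ and polynomial in $s$. So, under H1, generic points form an open set of full measure.

Fix a generic $p$ and the words $\mathbf u_{\mathcal P}$ at $p$. Call a word of pairs *rich* if it contains some $\mathbf u_{\mathcal P}$ as a subsequence.

**Lemma 5.** *For each rich word of length $L$ there is a function $\Delta(z,s)$, analytic in $z$ and polynomial in $s\in\mathbb R^L$, with $\Delta(p,\cdot)\not\equiv0$ and the following property. For $z$ near $p$, $s$ near $(\eta,\dots,\eta)$, and all unit vectors $\theta,\theta'$, the differential of*
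$$
s\mapsto\Gamma_L\big((0,\theta),(0,\theta')\big)\in\mathbb R^{2(N+n)}
$$
*has $2(N+n)$-th singular value at least $c|\Delta(z,s)|$.*

*Proof.* Set the steps outside the subsequence to zero, which makes the corresponding maps the identity. By Lemma 4, we can then select $\dim\mathcal W_{\mathcal P}$ of the fields $\zeta_l$ in the subsequence so that one of their maximal minors is nonzero at $p$, for some $s$. Let $\Delta$ be this minor as a function of $z$ and all $L$ steps, with denominators cleared.

Pull-backs preserve the traces of linear parts, so they preserve every subspace containing $\mathfrak a_0\times\mathfrak a_0$. The selected fields therefore lie in $\mathcal W_{\mathcal P}(z)$ for all $s$, and they form a basis of it when $\Delta\ne0$. By Cramer's rule, each unit element of $\mathfrak a_0\times\mathfrak a_0$ is a combination of them with coefficients $O(1/|\Delta|)$.

Every unit tangent vector at $((0,\theta),(0,\theta'))$ is the value of a uniformly bounded element of $\mathfrak a_0\times\mathfrak a_0$. Since $D\Gamma_L$ has bounded inverse, (14) gives the claim. ∎

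### B.5 Proof of Theorem 2

**Step 1: the limit is generic.** Apart from finitely many $s$, the analytic function $\det Dh_{B,s}$ is not identically zero. So, for almost every schedule, every update pulls null sets back to null sets. In particular, for almost every $w_0$, no run has $r(w_k)=0$ at a finite time.

Let $\mathcal N\subset\mathcal M$ be the null set of non-generic points. Fix a neighborhood from B.1, a batch sequence and a large multiple $k$ of $L_0$. Consider the states at time $k$ whose runs are tame from $k$ and converge into $\mathcal N$. By Lemma 1(2), they meet each slice $\{x=\text{const}\}$ in a Lipschitz image of a subset of $\mathcal N$. They thus form a null set.

Pull this set back to time $0$, take countable unions, and apply Lemma 1(1) and Fubini's theorem. We get $\nu(\mathcal N)=0$ for almost every $w_0$ and schedule. Fix such a $w_0$ from now on. Part 1 of the theorem follows from Lemma 1(1) and (3) by letting $\delta\to0$.

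**Step 2: good runs.** Fix a generic $p$. We may assume $N\ge1$, since otherwise Theorem 1 gives all remaining claims near $p$. Put $C_1=2N/\log m$, and take

$$
0<\delta<\min\{\chi/10,\ 1/8,\ 1/(2C_1)\}.
$$

Below, $C_1,C_2,C_3$ depend only on $m$, $n$ and $(d_j)$. Other constants may depend on $p,\delta,k_0$, but not on $k$ or $\rho$.

Divide time into *cells* of length $\ell$. Choose $\ell$ so that $2m^m\le m^{\delta\ell}$ and a random cell omits some batch with probability less than $\delta$. Group the cells into *blocks* of length $L$, where $L$ is a multiple of $\ell$ and $L_0$, and

$$
\delta L/\ell\ge2^{m^2}\max_{\mathcal P}|\mathbf u_{\mathcal P}|. \tag{15}
$$

Shrink $U$ so that Lemmas 1, 2 and 5 apply on it and $D\le D(p)+\delta$ there. We also require each of the finitely many polynomials $\Delta(z,\cdot)$ to have a coefficient bounded away from zero on $U$.

For a large multiple $k_0$ of $L$, let $\mathcal G$ be the set of pairs (schedule, batch sequence) with the following properties.

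- **(G1)** The run is tame from $k_0$, and $|x_k|\ge e^{-(\chi+\delta)k}$ for $k\ge k_0$.
- **(G2)** At each block start $k\ge k_0$, at most $\delta k/\ell$ of the earlier cells omit a batch.
- **(G3)** At each block start $k\ge k_0$, every $\Delta$ satisfies $|\Delta(z_k,\eta_k,\dots,\eta_{k+L-1})|\ge e^{-\delta k}$.

The steps in the block at $k$ are independent of $z_k$ and have joint density $e^{o(k)}$. By (E2), the probabilities that $z_k\in U$ and (G3) fails at $k$ are summable. Together with Lemma 1 and the law of large numbers, this shows that the sets $\mathcal G$ exhaust $\{W\in U\}$, up to a null set, as $k_0\to\infty$.

**Step 3: few pairs avoid rich blocks.** Let $\omega,\omega'$ be batch sequences satisfying (G2). Suppose that, as a word of pairs, they have no rich block in $[k_0,k)$, where $k$ is a block start.

Call a cell *mixed* if the set of pairs occurring in it is admissible. By (15) and the pigeonhole principle, a block with at least $\delta L/\ell$ mixed cells is rich. So at most $k_0+3\delta k$ positions lie before $k_0$, in mixed cells, or in cells where one sequence omits a batch.

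In every other cell, the pairs form the graph of a map $\mathcal B\to\mathcal B$, and this map determines $\omega'$ from $\omega$. Given $\omega$, there are thus at most $(2m^m)^{k/\ell}m^{k_0+3\delta k}$ possible prefixes of $\omega'$ of length $k$. Their total probability is at most

$$
Cm^{-(1-4\delta)k}. \tag{16}
$$

**Step 4: transversality.** Put $k_1=C_1\log(1/\rho)$. Fix $\omega,\omega'$ with a rich block starting at $k\in[k_0,k_1]$, and run both with the same schedule. We claim that

$$
\mathbb P_{\rm schedule}\big(\text{both runs lie in }\mathcal G,\ |W-W'|\le\rho\big)\le Ce^{C_2\delta k}\prod_j\min\{1,\rho e^{j\chi k}\}^{d_j}. \tag{17}
$$

Condition on all steps outside the block, and let $\Sigma\subset\mathbb R^L$ be the set of block steps for which the event occurs. The states at time $k$ are now fixed. Write $x_k=\varepsilon\theta$ and $x'_k=\varepsilon'\theta'$ with unit vectors $\theta,\theta'$. If $\Sigma$ is nonempty, then

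$$
\varepsilon+\varepsilon'+|z_k-z_k'|\le C(e_k+\rho)\le Ce^{-2\delta k}.
$$

Let $F(s)=(t,\xi,t',\xi')$ be the two states after the block, in the rescaled coordinates based at $(z_k,\varepsilon)$ and $(z'_k,\varepsilon')$. By Lemma 2, $F$ has bounded $C^2$ norm on a fixed cube around $(\eta,\dots,\eta)$. It is within $Ce^{-2\delta k}$, in $C^1$, of the map in Lemma 5 at $z_k$. Put $g=2(N+n)$. By (G3), for large $k_0$ the $g$-th singular value of $DF$ on $\Sigma$ is at least $\sigma=ce^{-\delta k}$.

Cover $\Sigma$ by $O(\sigma^{-L})$ balls of radius $c'\sigma$ centered in $\Sigma$. In the ball centered at $s_0$, consider the slices parallel to $(\ker DF(s_0))^\perp$. On each of them, $|F(s)-F(\tilde s)|\ge\sigma|s-\tilde s|/2$. Fubini's theorem gives

$$
\operatorname{Leb}(\Sigma)\le C\sigma^{-L}\sigma^{L-g}\sigma^{-g}\operatorname{Leb}(F(\Sigma))=C\sigma^{-2g}\operatorname{Leb}(F(\Sigma)).
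$$

To bound the last factor, fix $(\xi,t',\xi')$. This fixes $x_{k+L}$. It also fixes $w'_{k+L}$, and hence $W'$. By Lemma 1(2), the possible values of $z_{k+L}=\Phi_{z_k,\varepsilon}(t)$ then lie within $C\rho$ of each other. As $\Phi_{z_k,1}$ is bi-Lipschitz near $0$, each $t_i$ is confined to an interval of length $C\min\{1,\rho\varepsilon^{-j_i}\}$.

The remaining coordinates are bounded, so (G1) gives

$$
\operatorname{Leb}(F(\Sigma))\le Ce^{Q\delta k}\prod_j\min\{1,\rho e^{j\chi k}\}^{d_j}.
$$

The block steps have density at most $Ce^{\delta k}$. This proves (17) with $C_2=2g+Q+1$.

**Step 5: summation.** For a given schedule, let $\nu_{\mathcal G}\le\nu$ be the law of $W$ restricted to runs in $\mathcal G$. Split pairs of independent batch sequences according to their first rich block after $k_0$, which does not depend on the schedule. By (16), pairs with no such block up to $k_1$ contribute at most $Cm^{-k_1/2}=C\rho^N$. By (16) and (17),

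$$
\mathbb E_{\rm schedule}\int\nu_{\mathcal G}(\mathsf B(z,\rho))\,d\nu_{\mathcal G}(z)\le C\rho^N+C\sum_{k_0\le k\le k_1}e^{C_3\delta k}\,m^{-k}\prod_j\min\{1,\rho e^{j\chi k}\}^{d_j}. \tag{18}
$$

For each $k$, write $\rho=e^{-u\chi k}$. The infimum in (6) is unchanged if it is taken over all $u>0$. Therefore

$$
m^{-k}\prod_j\min\{1,\rho e^{j\chi k}\}^{d_j}=\exp\Big[-\chi k\Big(\frac{\log m}\chi+\sum_j(u-j)^+d_j\Big)\Big]\le\rho^{D(p)}.
$$

So (18) is at most $C\rho^{D(p)-C_1C_3\delta}\log(1/\rho)$.

Apply Markov's inequality and the Borel–Cantelli lemma along $\rho=2^{-i}$. For almost every schedule, the lower local dimension of $\nu_{\mathcal G}$ is at least $D(p)-C_1C_3\delta$ at $\nu_{\mathcal G}$-almost every point. By (E3), the lower local dimension of $\nu$ satisfies the same bound at these points. Letting $k_0\to\infty$ extends it to $\nu$-almost all of $U$.

Cover the generic points with each given sequence $(d_j)$ by countably many such $U$, and let $\delta\to0$ along a sequence. With Theorem 1, this proves part 2.

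If $\log m>\chi Q$ and $\delta$ is small, then (18) is at most

$$
C\rho^N\sum_{k\ge0} m^{-k}e^{(\chi Q+C_3\delta)k}\le C\rho^N .
$$

When $N=d-n$, Fatou's lemma and (E3) show that each $\nu_{\mathcal G}$ is absolutely continuous for almost every schedule. Hence so is $\nu|_U$. If instead $N<d-n$ or $\log m<\chi Q$, then $D<d-n$ by (7). At $\nu$-almost every such point, $\rho^{-(d-n)}\nu(\mathsf B(z,\rho))\to\infty$, and singularity follows from (E3). This proves part 3. ∎

### B.6 Proofs of Propositions 1–3

**Proof of Proposition 1.** The indicators of the $b$-subsets span $\mathbb R^n$. The algebra generated by the $A_B$ thus contains each $KE_{ii}$, where $E_{ij}$ are the matrix units. For $i\neq j$,

$$
[KE_{ii},KE_{jj}]=K_{ij}\,K(E_{ij}-E_{ji}),
$$
$$
[KE_{ii},K(E_{ij}-E_{ji})]=K_{ii}\,K(E_{ij}+E_{ji})-2K_{ij}\,KE_{ii}.
$$

So the algebra contains every $KE_{ij}$, which proves part 1.

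For part 2, it suffices to show that any $\lambda\in T_p\mathcal M$ orthogonal to $\mathcal D_2(p)$ is orthogonal to the family (8). Put $g=\langle\lambda,\pi\rangle$, $S=\nabla^2g(p)$ and $H_B=\nabla^2R_B(p)$. Points of $\pi^{-1}(p)$ near $p$ have the form $w=p+v+O(|v|^2)$ with $v$ normal to $\mathcal M$. For them, $g(h_{B,s}(w))-g(w)=O(|v|^3)$ by the choice of $\lambda$. The quadratic terms give, for all $s$, $B$ and normal $v$,

$$
-\frac sb\sum_{i\in B}\langle\nabla f_i,v\rangle\big(\lambda^\top\nabla^2f_i\,v+S(v,\nabla f_i)\big)+\frac{s^2}2S(H_Bv,H_Bv)=0 .
$$

Since the indicators span $\mathbb R^n$, each summand of the first term vanishes identically. Hence $\lambda^\top\nabla^2f_i\nabla f_j=-S(\nabla f_i,\nabla f_j)$, which is symmetric in $i,j$. In the second term, take $B\ni i$ and $v$ with $\langle\nabla f_l,v\rangle=\mathbf 1_{l=i}$. This gives $S(\nabla f_i,\nabla f_i)=0$ and proves part 2.

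For part 3, note that $Dr(p)$ conjugates $H_B$, restricted to the normal space, to $A_B$. The average $H$ of the $H_B$ has the spectrum of $K/n$ on that space, and

$$
\mathbb E(I-\eta H_B)^2\preceq I-\eta(2-\eta\beta)H .
$$

Iterating and using Jensen's inequality gives $2\chi\ge\eta(2-\eta\beta)\lambda_{\min}(K)/n$. If $\eta\beta\le1/2$, then $\det(I-\eta A_B)\ge2^{-b}$, so $\chi\le(b/n)\log2$. It remains to use $\log m\ge b\log(n/b)$. ∎

**Proof of Proposition 2.** The entries of $K$ and the minors of (8) are analytic in $w$. By the coarea formula, a null set of $\mathbb R^d$ meets $\mathcal M$ in a null set for almost every $y$. By Proposition 1, it is therefore enough to find one $w$ at which $K$ has no zero entry, and one at which (8) has rank at least $n+d_*$.

Let $a_i$ be the inputs and $\sigma=\tanh$. Arrange first-layer neurons in $\lfloor q/2\rfloor$ pairs, the two neurons of pair $l$ sharing a weight vector $u_l$. One unit of the next layer receives weights $+1$ and $-1$ from each pair, and is joined to the output by a path of unit weights. All other weights are zero.

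At this point all activations after the first hidden layer vanish. The gradients are supported on the first layer and the incoming weights of that unit. Since $\sigma'(0)=1$ and $\sigma''(0)=0$, the gradients and Hessians in these coordinates are those of a one-hidden-layer network. Taking all $u_l=0$ gives $K_{ij}=2\lfloor q/2\rfloor\langle a_i,a_j\rangle\ne0$.

For a neuron with weights $(u,+1)$, the $u$-components of $\nabla f_i$ and $\nabla^2f_i\nabla f_j$ are

$$
g_i(u)=\sigma'(u\cdot a_i)\,a_i,
$$
$$
g_{ij}(u)=\big[\langle a_i,a_j\rangle\,\sigma''(u\cdot a_i)\,\sigma'(u\cdot a_j)+\sigma'(u\cdot a_i)\,\sigma(u\cdot a_j)\big]a_i .
$$

We claim that these $n+n^2$ functions are linearly independent. Suppose $\sum c_ig_i+\sum c_{ij}g_{ij}=0$, and continue this identity meromorphically. Consider a complex hyperplane on which $u\cdot a_i$ equals a fixed pole of $\sigma$. Only $g_{ii}$ has a pole of order five along it, so $c_{ii}=0$. The terms of order three then give

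$$
\sum_{j\ne i}c_{ij}\langle a_i,a_j\rangle\,\sigma'(u\cdot a_j)=0
$$

on the hyperplane. Any three inputs are independent, so the summands have no common polar component, and $c_{ij}=0$. Once this is known for all $i$, the poles of order two give $c_i=0$.

The $u_l$-component of each vector in (8) depends only on $u_l$. We can therefore choose $u_1,u_2,\dots$ successively so that each raises the rank of the components chosen so far, until that rank is full. The final rank is at least $\min\{n+n(n+1)/2,\lfloor q/2\rfloor\}=n+d_*$. ∎

**Proof of Proposition 3.** For almost all inputs, $K_{ij}=4\sum_lw_l^2a_{il}a_{jl}$ is not identically zero. So H1 holds for almost all labels, and almost every point of $\mathcal M$ has nonzero coordinates.

Near such a point, use the coordinates $v_l=\log|w_l|$. Gradient flow preserves $v$ modulo $\operatorname{span}(a_1,\dots,a_n)$. This quotient is a local chart of $\mathcal M$, because the directions being factored out are normal to $\mathcal M$. In this chart, $\varphi_{\{i\},s,x}$ is translation by

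$$
-\sum_{j\ge2}\frac{(2sx_i)^j}{j}\,a_i^{\odot j},
$$

where $a_i^{\odot j}$ is the coordinatewise power. The fields in (5) are therefore constant and commute. It follows that

$$
n+\dim\mathcal D_j=\operatorname{rank}\{a_i^{\odot l}:i\le n,\ 1\le l\le j\}.
$$

These vectors list the values of $nj$ distinct monomials at $d$ points of $\mathbb R^n$. Their rank is $\min\{nj,d\}$ for almost all inputs.

Until all $d-n$ dimensions are exhausted, using the weights up to $j$ in (6) yields $n(j-1)$ dimensions at cost $n\big(j(j+1)/2-1\big)$. Equating this cost with $\log n/\chi$ gives $j=\sqrt{2\log n/(n\chi)}+O(1)$, and the formula follows. ∎
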